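# ALMOST SURE CLASSIFICATION WITHOUT DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of distributions is discernible if, from a growing i.i.d. sample, one can guess whether the underlying distribution belongs to it and almost surely be wrong only finitely often. Devroye and Lugosi proved that an $L_1$-closed class of densities with vanishing minimax risk is discernible among densities. We dispense with densities, both inside and outside the class, and replace closedness by a necessary and sufficient condition. A class whose minimax total variation risk tends to zero is discernible among all probability measures if and only if it is Borel and is both $F_\sigma$ and $G_\delta$ in total variation. A corresponding criterion holds for two analytic classes when one of them has vanishing minimax risk, or when both consist of discrete distributions. The minimax condition cannot be replaced by a pointwise exponential rate of convergence.

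**Keywords and phrases.** Discernibility, hypothesis testing, minimax risk, total variation, undominated models, confidence balls, analytic sets.

**Mathematics Subject Classifications:** Primary 62G10; secondary 62G05, 03E15.

**Table of Contents**

§1. Introduction
§2. Classes with vanishing minimax risk
§3. Discernibility via confidence balls
§4. Proof of Theorems 1 and 2
§5. Non-discernible classes
§6. Blocks of unbounded length
§7. References

## §1. Introduction

Let $\mathcal P$ be the set of all Borel probability measures on the real line, and let $\mathcal F,\mathcal G\subset\mathcal P$ be disjoint. We observe i.i.d. random variables $X_1,X_2,\ldots$ whose distribution lies in one of the two classes, and wish to find out which. A **classification rule** consists of Borel functions $T_n:\mathbb R^n\to\{0,1\}$. It is **consistent** if $T_n(X_1,\ldots,X_n)$ tends almost surely to $1$ under every member of $\mathcal F$, and to $0$ under every member of $\mathcal G$. When such a rule exists, $\mathcal F$ and $\mathcal G$ are **discernible**. A single class $\mathcal F$ is called discernible when this holds with $\mathcal G=\mathcal P\setminus\mathcal F$.

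The main positive result of Devroye and Lugosi (2002), their Theorem 2, derives discernibility from estimation. If a class of densities is closed in $L_1$, and some density estimate converges uniformly on it, then it can be discerned from all other densities. Their rule measures the distance from an estimate to the class, so the estimate has to be consistent under the alternatives too. The same requirement appears in Pfanzagl (1968); see Ermakov (2017, Section 4.3). It cannot be met for arbitrary alternatives, because no estimate is consistent in total variation for all distributions (Devroye and Györfi, 1990).

We show that nothing needs to be estimated under the alternatives. The class may contain uncountably many mutually singular measures, and the alternatives may be arbitrary. Moreover, we determine exactly which classes with vanishing minimax risk are discernible. The passage from densities to all distributions is not automatic: there is a countable closed class of densities that can be discerned from all other densities but not from all other distributions.

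The notion of discernibility is due to Dembo and Peres (1994). They proved that two classes are discernible if they lie in disjoint $F_\sigma$ sets of the weak topology. They also proved the converse when every member has a density in $L_p$ for some $p>1$, and noted that it fails already for point masses. Boeken, Skapinakis, Genin and Mooij (2026) showed that the weak criterion is exact for rules with open decision regions.

For measurable rules, the general characterizations are phrased in terms of other tests or finite-sample statistics. They go back to Le Cam and Schwartz (1960). Ermakov (2017) proved that two classes are discernible exactly when they are increasing unions of uniformly distinguishable classes, and deduced topological criteria under $\sigma$-compactness assumptions. For the related problem of sequential tests of power one, Ram and Ramdas (2026) gave sufficient conditions that include weak compactness. Ramdas (2026) showed that such tests exist exactly when countably many finite-sample inequalities separate the hypotheses. Our task is to produce such inequalities from a condition on total variation distances alone. The obstacle is that the total variation metric is not separable, so the usual reductions to countably many tests are unavailable.

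Section 2 states the main theorem and gives examples. Section 3 weakens its statistical hypothesis, and obtains an exact criterion for analytic classes of discrete distributions. The proofs of the two general theorems are in Section 4; they establish existence and do not give practical rules. Section 5 shows what goes wrong without the hypotheses. Section 6 shows that the separating inequalities may need arbitrarily many observations, which answers a question of Ramdas (2026).

## §2. Classes with vanishing minimax risk

Write $d(P,Q)=\sup_A|P(A)-Q(A)|$. Two topologies on $\mathcal P$ are involved.

- The words **Borel** and **analytic** refer to the weak topology, which is Polish. Its Borel sets are generated by the maps $P\mapsto P(A)$. Analytic sets are the continuous images of Borel subsets of Polish spaces, and every Borel set is analytic.
- The words **closed**, $F_\sigma$ and $G_\delta$, and the closure $\overline{\mathcal F}$, refer to $d$, unless we say "weakly".

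We write $P^n$ for the product measure, $P^n\varphi$ for the integral of $\varphi$, and $\mu_n$ for the empirical measure. An **estimate** is a sequence of Borel maps $\widehat P_n:\mathbb R^n\to\mathcal P$. A class $\mathcal F$ has **vanishing minimax risk** if some estimate satisfies
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal F}\mathbf E_P\,d(\widehat P_n,P)=0 .$$

**THEOREM 1.** *Let $\mathcal F\subset\mathcal P$ have vanishing minimax risk.*

*(i) $\mathcal F$ is discernible if and only if it is Borel and is both $F_\sigma$ and $G_\delta$.*

*(ii) Let $\mathcal F$ be analytic, and let $\mathcal G$ be any analytic class disjoint from it. Then $\mathcal F$ and $\mathcal G$ are discernible if and only if they lie in disjoint $F_\sigma$ sets.*

*(iii) If $\mathcal F$ is Borel and closed, then some consistent rule for $\mathcal F$ against $\mathcal P\setminus\mathcal F$ satisfies $\sup_{P\in\mathcal F}P^n\{T_n=0\}\le e^{-\sqrt n}$ for all $n$.*

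The proof is given in Section 4.

REMARK 1. The hypothesis passes to subclasses, so the theorem also identifies all discernible subclasses of $\mathcal F$. Every notion in it is preserved by Borel isomorphisms of the sample space. It therefore holds on $\mathbb R^p$ and on every other uncountable Polish space.

EXAMPLE 1: CLASSES OF DENSITIES. Let $\mathcal F$ be a class of densities on which some density estimate converges uniformly in expected $L_1$ error. Replace the estimate by its normalized positive part, or by a fixed density when normalization is impossible. This at most doubles the error, so $\mathcal F$ has vanishing minimax risk.

The densities form a closed separable subset of $(\mathcal P,d)$. A closed set with a dense sequence $(P_i)$ equals $\bigcap_k\bigcup_i\{P:d(P,P_i)<1/k\}$, and is therefore Borel. Hence every $F_\sigma$ class of densities is Borel. By Theorem 1 and the implication A $\Rightarrow$ C of Theorem 2 below, the following are equivalent:

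- $\mathcal F$ can be discerned from all other densities;
- $\mathcal F$ can be discerned from all other distributions;
- $\mathcal F$ is both $F_\sigma$ and $G_\delta$ in $L_1$.

Closed sets are $F_\sigma$ and $G_\delta$, so this contains the theorem of Devroye and Lugosi. □

EXAMPLE 2: KNOWN MASSES AT UNKNOWN PLACES. Fix a probability vector $q_1\ge q_2\ge\cdots$ with all $q_i>0$, such as a Zipf law. Let $\mathcal F_q$ consist of the measures $\sum_iq_i\delta_{x_i}$ with distinct real $x_i$. Let $s_k(P)$ be the largest mass that $P$ gives to $k$ points. This function is weakly upper semicontinuous and $d$-continuous. Since $\mathcal F_q$ is defined by the equations $s_k(P)=q_1+\cdots+q_k$, it is Borel and closed. For $P\in\mathcal F_q$ and every $k$,
$$\mathbf E\,d(\mu_n,P)=\sum_i\mathbf E\,(q_i-\mu_n\{x_i\})_+\le\sqrt{k/n}+\sum_{i>k}q_i .$$
Thus $\mathcal F_q$ and all its closed Borel subclasses are discernible.

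The weak criterion does not apply to $\mathcal F_q$. The map $x\mapsto\sum_iq_i\delta_{x_i}$ is weakly continuous on $[0,1]^{\mathbb N}$. A tie among the $x_i$ strictly increases the sum of the squared masses, so the preimage of $\mathcal F_q$ is the set of sequences without ties. This is a dense $G_\delta$ subset of the cube with empty interior, and by Baire's theorem it is not $F_\sigma$. Hence $\mathcal F_q$ is not weakly $F_\sigma$. □

EXAMPLE 3: SINGULAR NORMAL LAWS. Consider all normal laws on $\mathbb R^p$, including those with singular covariance. Estimate them by the normal law with the sample mean and covariance. By affine equivariance, the risk depends only on $n$ and the rank, so it tends to zero uniformly. The family is closed, and laws with different affine supports are at distance one. On a fixed support, $d$ induces the usual topology of the parameters.

It follows that a Borel class of normal laws is discernible if and only if, for each support separately, its set of parameters is $F_\sigma$ and $G_\delta$. No uniformity over the uncountably many supports is needed. □

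## §3. Discernibility via confidence balls

The minimax condition provides a confidence ball with a deterministic radius. It is enough to have a radius that is computed from the data.

**THEOREM 2.** *Let $\mathcal F$ and $\mathcal G$ be disjoint analytic classes. Assume that there are an estimate $\widehat P_n$ and Borel functions $r_n:\mathbb R^n\to[0,1]$ such that*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal F}P^n\{d(\widehat P_n,P)>r_n\}=0,\tag{1}$$
$$r_n\to0\quad\text{in probability under every }P\in\mathcal F\cup\mathcal G.\tag{2}$$
*Then the following are equivalent:*

*A. $\mathcal F$ and $\mathcal G$ are discernible.*

*B. $\mathcal F$ and $\mathcal G$ lie in disjoint $F_\sigma$ subsets of $\mathcal P$.*

*C. $\mathcal F$ and $\mathcal G$ are both $F_\sigma$ in the metric space $(\mathcal F\cup\mathcal G,d)$.*

*The implications A $\Rightarrow$ B $\Rightarrow$ C hold for all disjoint classes.*

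Observe that the ball is not required to cover the members of $\mathcal G$.

REMARK 2. The proof of C $\Rightarrow$ A uses only three properties of the bounded metric $d$: it is complete, it is weakly lower semicontinuous on $\mathcal P\times\mathcal P$, and convergence in $d$ implies weak convergence. The Lévy metric also has these properties, and in it the empirical measure converges uniformly over $\mathcal P$. The same proof therefore gives the sufficient condition of Dembo and Peres on the line.

The class of all discrete distributions does not have vanishing minimax risk, but Theorem 2 applies to it.

**THEOREM 3.** *Two disjoint analytic classes of discrete distributions on the real line are discernible if and only if they lie in disjoint $F_\sigma$ sets.*

PROOF. For $n\ge2$, put $m=\lfloor n/2\rfloor$. Let $\mu$ and $\mu'$ be the empirical measures of the first $m$ and the next $m$ observations. Take
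$$\widehat P_n=\mu,\qquad r_n=\min\{1,\ d(\mu,\mu')+m^{-1/4}\}.$$
With $A=\{x:\mu\{x\}>P\{x\}\}$, we have
$$d(\mu,P)=\mu(A)-P(A)\le d(\mu,\mu')+\mu'(A)-P(A).$$
Conditionally on $\mu$, the inequality of Hoeffding (1963) bounds the probability in (1) by $e^{-2\sqrt m}$. If $P$ is discrete, then $d(\mu,P)$ and $d(\mu',P)$ tend to zero in probability, by the law of large numbers and Scheffé's theorem. This gives (2). □

The criterion carries over from classes to functionals.

**THEOREM 4.** *Let $\mathcal X$ be an analytic class that has vanishing minimax risk or consists of discrete distributions. A Borel functional $\Psi:\mathcal P\to[0,1]$ has an almost surely consistent estimate on $\mathcal X$ if and only if its restriction to $\mathcal X$ is a pointwise limit of $d$-continuous functions.*

PROOF. Given a consistent estimate, truncate it to $[0,1]$. Its expectations are $d$-continuous in $P$ and converge to $\Psi(P)$.

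Conversely, suppose $\Psi$ is such a limit. Then the sets $\{\Psi>c\}$ and $\{\Psi<c\}$ are $F_\sigma$ in $\mathcal X$. Conditions (1) and (2) hold for any two subclasses of $\mathcal X$, by Markov's inequality or by the preceding proof. For $0\le i<2^k$, Theorem 2 therefore gives a consistent rule $T_n^{k,i}$ for $\{\Psi\ge(i+1)2^{-k}\}$ against $\{\Psi\le i2^{-k}\}$ within $\mathcal X$.

Put $\Psi_{k,n}=2^{-k}\sum_iT_n^{k,i}$. Almost surely, for each $k$, the interval $[\Psi_{k,n}-2^{-k},\Psi_{k,n}+2^{-k}]$ contains $\Psi(P)$ for all large $n$. Let $k(n)$ be the largest $k\le n$ for which the first $k$ intervals have a common point. For every fixed $j$, eventually $k(n)\ge j$ and $|\Psi_{k(n),n}-\Psi(P)|\le3\cdot2^{-j}$. □

## §4. Proof of Theorems 1 and 2

Let $L$ be the Lévy metric, which metrizes weak convergence and satisfies $L\le d$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives, for every $P\in\mathcal P$,
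$$P^n\{L(\mu_n,P)>t\}\le2e^{-2nt^2},\qquad \mathbf E_PL(\mu_n,P)\le2/\sqrt n.\tag{3}$$
The metric $d$ is complete. It is also weakly lower semicontinuous, being the supremum of $|Ph-Qh|$ over continuous $h:\mathbb R\to[0,1]$.

Analytic sets are universally measurable. They are preserved by countable unions, countable intersections, projections and Borel preimages. We need four further facts from Kechris (1995). All spaces in them are Polish, and $U_w$ denotes a section of $U$.

- **Measures of sections** (Kondô and Tugué; Theorem 29.26). If $U\subset W\times Y$ is analytic and $c$ is real, then the set of pairs $(\nu,w)$, with $\nu$ a probability measure on $Y$ and $\nu(U_w)>c$, is analytic.
- **Separation** (Novikov; Theorem 28.5). If countably many analytic sets $S_i$ have their intersection inside a Borel set $W$, then there are Borel sets $W_i\supset S_i$ with $\bigcap_iW_i\subset W$. (The theorem is stated for $W=\emptyset$; apply it to the sets $S_i\setminus W$.)
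- **Boundedness** (Theorem 31.1). If $\prec$ is an analytic relation without infinite descending chains, then its rank function, defined by $\operatorname{rk}(s)=\sup\{\operatorname{rk}(t)+1:t\prec s\}$, is bounded by a countable ordinal.
- **Reflection** (Theorem 35.10, in its dual form). Let $\Phi$ be a family of subsets of $Y$. Suppose that $\{w:U_w\notin\Phi\}$ is analytic for every $W$ and every analytic $U\subset W\times Y$. Then every analytic member of $\Phi$ is contained in a Borel member of $\Phi$.

A **block class** is a class of the form
$$\mathcal Z=\{P\in\mathcal P:\ P^{m_k}\varphi_k\le c_k\ \text{ for all }k\ge1\},\tag{4}$$
where the $\varphi_k:\mathbb R^{m_k}\to[0,1]$ are Borel and the $c_k$ are real. Block classes are Borel. We say that $\mathcal A$ is **screened from** $\mathcal B$ if $\mathcal A$ is covered by countably many block classes, each disjoint from $\mathcal B$. The complement of a block class is screened from it, being the union over $k,l\ge1$ of the classes $\{P:P^{m_k}(1-\varphi_k)\le1-c_k-1/l\}$.

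There are four lemmas. The first is a standard argument; compare Dembo and Peres (1994), Ermakov (2017) and Ramdas (2026).

**LEMMA 1.** *Every block class $\mathcal Z$ has a consistent rule against its complement with $\sup_{P\in\mathcal Z}P^n\{T_n=0\}\le e^{-\sqrt n}$. If each of $\mathcal F$ and $\mathcal G$ is screened from the other, then they are discernible.*

PROOF. For each $k\le n$ with $m_k\le n$, let $Y_{k,n}$ be the average of $\varphi_k$ over the first $\lfloor n/m_k\rfloor$ disjoint blocks of $m_k$ observations. Put $T_n=1$ if and only if
$$Y_{k,n}\le c_k+\sqrt{\frac{k+\sqrt n}{2\lfloor n/m_k\rfloor}}\qquad\text{for all these }k.$$
On $\mathcal Z$, Hoeffding's inequality bounds the error probability by $\sum_ke^{-k-\sqrt n}\le e^{-\sqrt n}$, and the Borel–Cantelli lemma applies. Outside $\mathcal Z$, some inequality in (4) fails. The strong law of large numbers then gives $T_n=0$ eventually, almost surely.

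For the second statement, arrange both covers in one sequence $\mathcal Z_1,\mathcal Z_2,\ldots$. Give label $1$ to the classes from the cover of $\mathcal F$, and label $0$ to the others. At time $n$, output the label of the first $\mathcal Z_i$, $i\le n$, whose rule says $1$, and output $0$ if there is none. For $P\in\mathcal F\cup\mathcal G$, the selected class is almost surely, from some time on, the first one that contains $P$. Its label is correct. □

For the next two lemmas, fix $\widehat P_n$, Borel radii $r_n$, and numbers $a_n\to0$. Define
$$\mathcal M=\{P\in\mathcal P:\ P^n\{d(\widehat P_n,P)>r_n\}\le a_n\ \text{ for all }n\}.\tag{5}$$
Although $d(\widehat P_n,P)$ need not be estimable, the validity of the confidence balls can be tested.

**LEMMA 2.** *$\mathcal M$ is a block class.*

PROOF. Give $\mathcal P\times[0,1]\times\mathcal P$ the sum of the metrics $L$, $|\cdot|$ and $L$. By lower semicontinuity, $H=\{(R,r,P):d(R,P)\le r\}$ is closed in this metric. The functions $h_j=\min\{1,j\operatorname{dist}(\cdot,H)\}$ are $j$-Lipschitz and increase to the indicator of the complement of $H$.

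On $\mathbb R^{n+l}$, define $\varphi_{n,j,l}=h_j(\widehat P_n,r_n,\mu'_l)$. Here $\widehat P_n$ and $r_n$ use the first $n$ coordinates, and $\mu'_l$ is the empirical measure of the last $l$. By (3), for every $P$,
$$\left|P^{n+l}\varphi_{n,j,l}-\mathbf E_Ph_j(\widehat P_n,r_n,P)\right|\le2j/\sqrt l .$$
Thus every $P\in\mathcal M$ satisfies $P^{n+l}\varphi_{n,j,l}\le a_n+2j/\sqrt l$ for all $n,j,l$. Conversely, if $P$ satisfies all these inequalities, let $l\to\infty$ and then $j\to\infty$ to obtain $P\in\mathcal M$. □

The third lemma replaces the universally consistent estimate. Running intersections of confidence sets are a classical device (see Robbins, 1970). Here they force the candidates for the underlying distribution to form a Cauchy sequence, whatever the data are, and the empirical measure identifies the limit.

**LEMMA 3.** *Let $\mathcal K\subset\mathcal M$ and $\mathcal B\subset\mathcal P$ be analytic, with $\overline{\mathcal K}\cap\mathcal B=\emptyset$. Assume that $r_n\to0$ in probability under every member of $\mathcal B$. Then some block class contains $\mathcal K$ and is disjoint from $\mathcal B$.*

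PROOF. Choose $m_1<m_2<\cdots$ such that $a_{m_j}+2\exp(-2m_j4^{-j})\le2^{-j-1}$. Say that $P$ *fits the data at stage $j$* if
$$d(\widehat P_{m_j},P)\le r_{m_j}\qquad\text{and}\qquad L(\mu_{m_j},P)\le2^{-j}.$$
Let $A_k\subset\mathbb R^{m_k}$ be the set of samples for which a single member of $\mathcal K$ fits at all stages $j\le k$. It is the projection of an analytic set, and so it is analytic. By (3) and (5),
$$P^{m_k}(A_k)\ge1/2\qquad(P\in\mathcal K,\ k\ge1).\tag{6}$$

Fix $Q\in\mathcal B$. Under $Q$, almost every infinite data sequence satisfies $\inf_jr_{m_j}=0$ and $L(\mu_n,Q)\to0$. Suppose that such a sequence has its first $m_k$ terms in $A_k$ for every $k$, with witnesses $P_k\in\mathcal K$. Then
$$d(P_k,P_l)\le2r_{m_j}\qquad(k,l\ge j).$$
So $(P_k)$ is Cauchy, and it converges in $d$ to a member of $\overline{\mathcal K}$. Since $L(P_k,\mu_{m_k})\le2^{-k}$, it also converges weakly to $Q$. Hence $Q\in\overline{\mathcal K}$, a contradiction. The events $\{(X_1,\ldots,X_{m_k})\in A_k\}$ decrease in $k$, and we conclude that
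$$Q^{m_k}(A_k)\to0\qquad(Q\in\mathcal B).\tag{7}$$

It remains to make the sets Borel, for all $Q$ at once. Let $Y$ be the disjoint union of the spaces $\mathbb R^{m_k}$. Let $\Phi$ consist of the analytic sets $V\subset Y$ such that every $Q\in\mathcal B$ satisfies $Q^{m_k}(V\cap\mathbb R^{m_k})\le1/4$ for some $k$. For analytic $U\subset W\times Y$,
$$U_w\notin\Phi\iff\exists Q\in\mathcal B\ \ \forall k:\ \ Q^{m_k}(U_w\cap\mathbb R^{m_k})>1/4 .$$
By the theorem on measures of sections, this defines an analytic set of points $w$. By (7), $\bigcup_kA_k\in\Phi$, so reflection gives a Borel set $V\in\Phi$ containing $\bigcup_kA_k$. The block class
$$\{P:\ P^{m_k}(\mathbb R^{m_k}\setminus V)\le1/2\ \text{ for all }k\}$$
contains $\mathcal K$ by (6), and it misses $\mathcal B$ because $V\in\Phi$. □

Lemma 3 cannot simply be applied to the closed pieces of an $F_\sigma$ set, because they need not be analytic. For instance, every class of point masses is closed. The last lemma overcomes this. Its method, a transfinite derivation combined with boundedness and separation, follows the proofs of the theorem of Saint Raymond (1976) on Borel sets with $\sigma$-compact sections; see also Cenzer and Mauldin (1980).

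**LEMMA 4.** *Let $\mathcal A$ and $\mathcal B$ be analytic, and let $\mathcal A\subset\bigcup_{i\ge1}\mathcal H_i$, where the $\mathcal H_i$ are closed and disjoint from $\mathcal B$. Assume that every analytic $\mathcal K\subset\mathcal A$ with $\overline{\mathcal K}\cap\mathcal B=\emptyset$ is screened from $\mathcal B$. Then $\mathcal A$ is screened from $\mathcal B$.*

PROOF. Write $\mathcal A=\pi C$, where $\pi$ is the first projection and $C\subset\mathcal P\times\mathbb N^{\mathbb N}$ is closed in the product of the weak topology and the usual topology of $\mathbb N^{\mathbb N}$. Borel and analytic subsets of $C$ refer to this Polish topology.

Let $\rho$ be the sum of $d$ and the usual complete metric of $\mathbb N^{\mathbb N}$. Then $(C,\rho)$ is complete. A base of $\rho$-neighborhoods of $z=(P,u)$ is given by
$$N_k(z)=\{(R,v)\in C:\ d(P,R)<1/k,\ v|k=u|k\},$$
where $u|k$ denotes the first $k$ terms of $u$.

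Call $S\subset C$ *safe* if $\overline{\pi S}\cap\mathcal B=\emptyset$. Put
$$D_k(S)=\{z\in C:S\cap N_k(z)\text{ is not safe}\},\qquad D(S)=\bigcap_kD_k(S).$$
These operations are increasing in $S$, and
$$z\in D_k(S)\iff\exists Q\in\mathcal B\ \ \forall j\ \ \exists y\in S\cap N_k(z):\ d(\pi y,Q)<1/j.\tag{8}$$
So they take analytic sets to analytic sets. Define $C_0=C$ and $C_{\alpha+1}=C_\alpha\cap D(C_\alpha)$, and take intersections at limit ordinals. Then $C_\alpha$ is analytic for every countable $\alpha$.

*Step 1: $C_\alpha$ is empty for some countable $\alpha$.* For $s\in C^{\mathbb N}$, let $[s]$ be the set of its terms. Define
$$t\prec s\iff[s]\subset[t]\ \text{ and }\ [s]\subset D([t]).$$
By (8), this relation is analytic.

Suppose that $s_{i+1}\prec s_i$ for all $i$. Then $S=\bigcup_i[s_i]$ is nonempty and $S\subset D(S)$. The $\rho$-closure of $S$ is complete and is covered by the $\rho$-closed sets $\pi^{-1}\mathcal H_i$. By Baire's theorem, one of them contains a nonempty relatively open subset of that closure. It thus contains $S\cap N_k(z)$ for some $z\in S$ and some $k$. This set is then safe, which contradicts $z\in D(S)$. So $\prec$ has no infinite descending chain, and its rank function is bounded by a countable ordinal.

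We claim that $[s]\subset C_\alpha$ implies $\operatorname{rk}(s)\ge\alpha$, and argue by induction. Let $\beta<\alpha$, so that $[s]\subset C_\beta\cap D(C_\beta)$. For each $z\in[s]$ and each $k$, choose the countably many points $y\in C_\beta$ required by (8). Enumerate all these points, together with $[s]$, as a sequence $t$. Then $[t]\subset C_\beta$ and $t\prec s$, so $\operatorname{rk}(s)>\operatorname{rk}(t)\ge\beta$. This proves the claim. Hence $C_\alpha$ is empty as soon as $\alpha$ exceeds the bound on the rank.

*Step 2: covering the removed points.* Let $\mathcal I$ be the family of sets $S\subset C$ such that $\pi S$ is screened from $\mathcal B$. It is stable under subsets and countable unions. By assumption, it contains every analytic safe set. Since block classes are Borel, each member of $\mathcal I$ lies in a Borel member. We prove, by induction on the countable ordinal $\alpha$, that
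$$C\setminus W\in\mathcal I\quad\text{for every Borel }W\text{ with }C_\alpha\subset W\subset C.\tag{9}$$

This is trivial for $\alpha=0$. At a limit ordinal $\alpha$, separation gives Borel sets $W_\beta\supset C_\beta$, $\beta<\alpha$, whose intersection lies in $W$. Then $C\setminus W\subset\bigcup_\beta(C\setminus W_\beta)\in\mathcal I$.

Now assume (9) for $\alpha$, and let $W\supset C_{\alpha+1}$ be Borel. Separation gives Borel sets $W_k\supset C_\alpha\cap D_k(C_\alpha)$ with $\bigcap_kW_k\subset W$. Thus $C_\alpha\setminus W$ is covered by the countably many analytic sets
$$S_{k,\sigma}=\{(P,u)\in C_\alpha\setminus W_k:\ u|k=\sigma\},\qquad k\ge1,\ \sigma\in\mathbb N^k .$$
Each of them is safe. Indeed, suppose $Q\in\mathcal B\cap\overline{\pi S_{k,\sigma}}$, and pick $z\in S_{k,\sigma}$ with $d(\pi z,Q)<1/k$. Every $y\in S_{k,\sigma}$ with $\pi y$ close enough to $Q$ lies in $N_k(z)$. Hence $z\in C_\alpha\cap D_k(C_\alpha)\subset W_k$, which is false.

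It follows that $C_\alpha\setminus W$ lies in a Borel set $E\in\mathcal I$. The induction hypothesis, applied to $W\cup E$, gives $C\setminus(W\cup E)\in\mathcal I$. Therefore $C\setminus W\in\mathcal I$, and (9) is proved.

Finally, take $\alpha$ from Step 1 and $W=\emptyset$. Then $C\in\mathcal I$, as required. □

PROOF OF THEOREM 2. Assume A, and put $p_n(P)=P^n\{T_n=1\}$. Then $|p_n(P)-p_n(Q)|\le n\,d(P,Q)$. The sets
$$\bigcup_k\bigcap_{n\ge k}\{p_n\ge2/3\}\qquad\text{and}\qquad\bigcup_k\bigcap_{n\ge k}\{p_n\le1/3\}$$
are disjoint $F_\sigma$ sets containing $\mathcal F$ and $\mathcal G$, respectively. This gives B, and B clearly implies C.

Assume C. Each class is then covered by countably many closed sets that miss the other. Let $a_n$ be the supremum in (1), so that $\mathcal F\subset\mathcal M$. By (2), Lemma 3 verifies the last assumption of Lemma 4 for both pairs
$$(\mathcal A,\mathcal B)=(\mathcal F,\mathcal G)\qquad\text{and}\qquad(\mathcal A,\mathcal B)=(\mathcal G\cap\mathcal M,\mathcal F).$$
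So $\mathcal F$ is screened from $\mathcal G$, and $\mathcal G\cap\mathcal M$ is screened from $\mathcal F$. By Lemma 2, $\mathcal G\setminus\mathcal M$ is screened from $\mathcal M$, and hence from $\mathcal F$. Lemma 1 now gives A. □

PROOF OF THEOREM 1. Let $\epsilon_n\to0$ be the maximal risk of the estimate on $\mathcal F$. By Markov's inequality, the constant radii $r_n=\sqrt{\epsilon_n}$ satisfy (1), and they satisfy (2) for every $\mathcal G$. This proves (ii).

If $\mathcal F$ is discernible, its indicator is the pointwise limit of the Borel functions $p_n$, so $\mathcal F$ is Borel. Thus (i) follows from (ii) with $\mathcal G=\mathcal P\setminus\mathcal F$.

For (iii), take $a_n=\sqrt{\epsilon_n}$ and apply Lemma 3 with $\mathcal K=\mathcal F$ and $\mathcal B=\mathcal P\setminus\mathcal F$. It shows that $\mathcal F$ is itself a block class, and Lemma 1 finishes the proof. □

## §5. Non-discernible classes

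The uniformity in Theorem 1 cannot be replaced by a common exponential rate that sets in at a time depending on the distribution. The following argument is a randomized relative of those in Sections 10 and 11 of Devroye and Lugosi (2002).

**THEOREM 5.** *There is a countable closed class $\mathcal F$ of densities with the following properties.*

*(i) Some estimate satisfies $\mathbf E_Pd(\widehat P_n,P)\le n2^{-n}$ for every $P\in\mathcal F$ and all $n\ge n_0(P)$.*

*(ii) $\mathcal F$ can be discerned from all other densities.*

*(iii) $\mathcal F$ cannot be discerned from all other distributions.*

PROOF. For $J\subset\mathbb N$, let $P_J$ be the law of $\sum_{j\ge1}\xi_j2^{-j}$, where $\xi_j=0$ for $j\in J$ and the other digits are independent fair bits. It has a density when $J$ is finite, and is singular otherwise. Let $\mathcal F=\{P_J:J\text{ finite}\}$. Distinct members are at distance at least $1/2$, so $\mathcal F$ is closed.

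Estimate $J$ by the set of $j\le n$ for which all $n$ observations have $j$-th digit zero. Once $J\subset\{1,\ldots,n\}$, this is wrong with probability at most $n2^{-n}$, which proves (i).

The set $\{P_J:J\subset\mathbb N\}$ is a weakly continuous image of $\{0,1\}^{\mathbb N}$, so it is weakly compact. Its only members with densities are those of $\mathcal F$. This set and its complement are both weakly $F_\sigma$, and (ii) follows from the theorem of Dembo and Peres.

For (iii), suppose that $T_n$ is consistent. We choose disjoint finite sets $I_1,I_2,\ldots\subset\mathbb N$ and integers $n_1<n_2<\cdots$, starting with $I_1=\{1\}$. Given $I_1,\ldots,I_k$, there are finitely many sets $J_k=\{j_1,\ldots,j_k\}$ with $j_i\in I_i$. Choose $n_k$ such that $P_{J_k}^{n_k}\{T_{n_k}=1\}\ge3/4$ for all of them. Then choose $I_{k+1}$ with $|I_{k+1}|\ge2^{n_k}4^{k+2}$.

Let the $j_i$ be independent and uniform on the $I_i$, and put $J=\{j_1,j_2,\ldots\}$. Draw $n$ observations from $P_J$, and average their law over $J$. The arrays of digits belonging to the different sets $I_i$ are independent. With respect to fair bits, the array for $I_i$ has density
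$$\frac1{|I_i|}\sum_{j\in I_i}2^n\,\mathbf 1\{\text{all }n\text{ observations have }j\text{-th digit }0\}.$$
This density has variance $(2^n-1)/|I_i|$. For $n=n_k$ and $i>k$, the Cauchy–Schwarz inequality shows that the array is within total variation distance $2^{-i-2}$ of fair bits.

Summing over $i>k$, the averaged laws of $n_k$ observations from $P_J$ and from $P_{J_k}$ are within distance $1/4$. Hence
$$\mathbf E\,P_J^{n_k}\{T_{n_k}=1\}\ge1/2\qquad\text{for all }k.$$
But $J$ is always infinite, so $P_J\notin\mathcal F$. By dominated convergence the left side tends to zero, a contradiction. □

EXAMPLE 4: ANALYTICITY CANNOT BE DROPPED. There are two disjoint subsets of $\mathbb R$, each with analytic complement, that no Borel set separates (Kechris, 1995, Section 35). The corresponding classes of point masses are closed and have minimax risk zero. They are not discernible, since a consistent rule would give the separating Borel set $\{x:T_n(x,\ldots,x)\to1\}$. □

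## §6. Blocks of unbounded length

We have shown that every closed Borel class with vanishing minimax risk has the form (4). By Theorem 3.1 of Ramdas (2026), a nonempty proper subclass of $\mathcal P$ has this form exactly when, at every level, it admits a sequential test of power one against its complement. Ramdas proves that blocks of length two suffice for weakly compact classes, and asks in his Remark 3.5 whether they suffice whenever such a test exists. In fact no fixed length suffices, even for the classes of Devroye and Lugosi.

**THEOREM 6.** *There are a closed class $\mathcal F$ of densities with vanishing minimax risk, and distributions $Q_2,Q_3,\ldots\notin\mathcal F$ with densities, such that*
$$Q_k^{\,k}\varphi\le\sup_{P\in\mathcal F}P^k\varphi$$
*for every $k\ge2$ and every bounded Borel function $\varphi$ on $\mathbb R^k$.*

PROOF. We use the polynomial construction of $k$-wise independent variables (Joffe, 1974). Let $\lambda$ be uniform on $[0,1)$. Fix $k\ge2$, and let $q$ range over the powers of two with $q\ge k^2$. From disjoint groups of binary digits of $x\in[0,1)$, read pairs $(U_q,V_q)$ of elements of the field with $q$ elements. Under $\lambda$, all these variables are independent and uniform.

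For a polynomial $\theta$ of degree less than $k$ over this field, let $R_{q,\theta}$ be uniform on $E_{q,\theta}=\{V_q=\theta(U_q)\}$. Let $\mathcal R_k$ be the class of all these laws. Two distinct polynomials agree in at most $k-1$ points, so
$$R_{q,\theta}(E_{q',\theta'})\le(k-1)/q'\le(q')^{-1/2}\qquad\text{if }(q',\theta')\ne(q,\theta).$$
Thus distinct members of $\mathcal R_k$ are at distance at least $1/2$. Moreover, the probability that some wrong set contains all $n$ observations is at most $\sum_{q'}(q')^{k-n/2}$, which tends to zero. Selecting the first set in a fixed list that contains the sample shows that $\mathcal R_k$ has vanishing minimax risk.

Now draw $\theta$ uniformly and take $k$ observations from $R_{q,\theta}$. Their values of $U_q$ are independent and uniform. When these values are distinct, the values of $V_q$ are conditionally independent and uniform, by interpolation. Therefore
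$$d\left(\mathbf E_\theta R_{q,\theta}^{\,k},\ \lambda^k\right)\le k^2/q.\tag{10}$$

For a law $R$ on $[0,1)$, let $G_k(R)$ be the mixture that gives weight $1-1/k$ to $\lambda$ and weight $1/k$ to the translate of $R$ by $k$. Define
$$\mathcal F=\{\lambda\}\cup\bigcup_{k\ge2}G_k(\mathcal R_k),\qquad Q_k=G_k(\lambda)\notin\mathcal F .$$
The members of $G_k(\mathcal R_k)$ are at least $1/(2k)$ apart and lie within $1/k$ of $\lambda$. Hence $\mathcal F$ is closed.

To estimate a member of $\mathcal F$, output $\lambda$ if the whole sample lies in $[0,1)$. Otherwise the observations outside $[0,1)$ reveal $k$. Translate them back, apply the estimate for $\mathcal R_k$, and output its image under $G_k$. On $G_k(\mathcal R_k)$, the error is at most $1/k$, and for fixed $k$ its expectation tends to zero uniformly. So $\mathcal F$ has vanishing minimax risk.

Finally, a sample of size $k$ from $G_k(R)$ can be generated from a sample of size $k$ from $R$ by a randomization that does not depend on $R$. By (10), $Q_k^{\,k}$ is thus within $k^2/q$ of a mixture of laws $P^k$ with $P\in\mathcal F$. Letting $q\to\infty$ completes the proof. □

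## §7. References

P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946, 2026.

D. Cenzer and R. D. Mauldin, "Inductive definability: measure and category," *Advances in Mathematics*, vol. 38, pp. 55–90, 1980.

A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

L. Devroye and L. Györfi, "No empirical probability measure can converge in the total variation sense for all distributions," *Annals of Statistics*, vol. 18, pp. 1496–1499, 1990.

L. Devroye and G. Lugosi, "Almost sure classification of densities," *Journal of Nonparametric Statistics*, vol. 14, pp. 675–698, 2002.

M. Ermakov, "On consistent hypothesis testing," *Journal of Mathematical Sciences*, vol. 225, pp. 751–769, 2017. Section numbers refer to arXiv:1403.6296.

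W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

A. Joffe, "On a set of almost deterministic $k$-independent random variables," *Annals of Probability*, vol. 2, pp. 161–162, 1974.

A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

L. Le Cam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Annals of Mathematical Statistics*, vol. 31, pp. 140–150, 1960.

P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, pp. 1269–1283, 1990.

J. Pfanzagl, "On the existence of consistent estimates and tests," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 10, pp. 43–62, 1968.

A. Ram and A. Ramdas, "Power-one sequential tests for $\mathcal P$ against $\mathcal P^c$," arXiv:2604.03218, 2026.

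A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752, 2026.

H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Annals of Mathematical Statistics*, vol. 41, pp. 1397–1409, 1970.

J. Saint Raymond, "Boréliens à coupes $K_\sigma$," *Bulletin de la Société Mathématique de France*, vol. 104, pp. 389–400, 1976.
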